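# The Integrality Gap of a Typical Half-Integer ATSP Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract**

The integrality gap of small instances of the Asymmetric Traveling Salesman Problem (ATSP) is studied by listing the half-integer vertices of the subtour elimination polytope and finding the worst metric for each of them. This work asks what that computation returns on a typical vertex. We prove that the gap of a uniformly random half-integer vertex on $n$ nodes is $1+\Theta(1/n)$ in probability, although the metric is chosen after the vertex. The proof first describes almost all half-integer vertices. In particular, the pure ones form $(\kappa+o(1))\,(n-1)!$ isomorphism classes, for an explicit constant $\kappa\approx 0.0815$. A cheap tour is then obtained by switching a bounded number of times between the two cycle covers that make up the vertex.

## 1 Introduction

The Asymmetric Traveling Salesman Problem (ATSP) asks for a cheapest tour through $n$ nodes. We consider *metric* costs, which are non-negative and satisfy $c_{uw}\le c_{uv}+c_{vw}$. The standard lower bound comes from the linear relaxation of Dantzig, Fulkerson, and Johnson [6], called the Asymmetric Subtour Elimination Problem (ASEP). Its integrality gap is bounded by a constant [13, 14]. It is at least 2, by a construction of Charikar, Goemans, and Karloff [4] that uses half-integer solutions.

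For small $n$, the gap can be computed one vertex of the polytope at a time. This was done by Benoit and Boyd [1] in the symmetric case and by Boyd and Elliott-Magwood [3, 7] in the asymmetric case. Recently, Sosso, Bernardelli, and Gualandi [10] generated half-integer vertices as averages of two cycle covers, and tested extremality on the alternating circuits of the two covers. For $n=12$ they solved one linear program for each of 3 059 487 non-isomorphic vertices, and found that a single one attains the largest gap, $56/39$.

The goal of this work is to understand the rest of that list.

> *What is the integrality gap of a typical half-integer vertex?*

We know of no earlier result on this question. In the probabilistic analysis begun by Karp [8], the costs are random, whereas here they are chosen by an adversary who knows the vertex. Closer to our setting, Cooper, Frieze, and Molloy [5] proved that a random $r$-regular digraph is Hamiltonian with high probability for fixed $r\ge3$. The relevant supports have $r=2$, where this fails. Moreover, a short spanning walk would not suffice, since the adversary may put all the cost on the nodes that the walk repeats.

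*Our contributions.* Theorem 2 answers the question. Every non-integral half-integer vertex has gap at least $1+1/(2n)$, and all but an $\varepsilon$ fraction have gap at most $1+K(\varepsilon)/n$. The dependence of $K$ on $\varepsilon$ cannot be removed. To prove this we need the distribution of a random vertex, and Theorem 1 gives the asymptotic number of half-integer vertices, including the leading constant. The main tool is a circuit switching argument (Proposition 1), which produces spanning closed walks whose few repeated nodes avoid any prescribed small linear-size set.

*Outline.* Section 2 describes half-integer vertices by permutations, and Section 3 counts them. Section 4 constructs the closed walks, and Section 5 derives the bounds on the gap. Three technical proofs are given in Appendix A.

## 2 Gap of a vertex and vertex characterization

### 2.1 The gap of a vertex

Let $V$ be a set of $n\ge6$ nodes. The ASEP polytope $\mathfrak P^n$ consists of the vectors $x\ge0$ on the arcs of the complete digraph such that
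$$x(\delta^+(v))=x(\delta^-(v))=1\quad(v\in V),\qquad x(\delta^+(S))\ge1\quad(2\le|S|\le n-2).$$
Such a set $S$ is *active* if equality holds. A vertex is *half-integer* if its entries lie in $\{0,\frac12,1\}$, and *pure* if they lie in $\{0,\frac12\}$. As in [10], the gap of a vertex is
$$\mathrm{Gap}(x):=\sup\left\{\frac{\mathrm{ATSP}(c)}{c\cdot x}\ \middle|\ c\text{ metric},\ \ c\cdot x=\mathrm{ASEP}(c)>0\right\}.$$
Since $x$ is required to be optimal, only its active sets receive dual variables.

### 2.2 Structure of pure vertices

Let $\rho$ and $\pi$ be permutations of $V$, where $\rho$ has no fixed point. The digraph $D=D(\rho,\pi)$ has the arcs
$$e_u^a:=(u,\ \pi(\rho^au)),\qquad u\in V,\ a\in\{0,1\}.$$
We call $a$ the *type* of the arc and $\rho^au$ its *slot*. Slot $h$ carries the two arcs $e^0_h$ and $e^1_{\rho^{-1}h}$, which both enter the node $\pi(h)$. If $D$ has no loop, let $x(\rho,\pi)$ be half its incidence vector.

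The digraph $D$ is the union of the cycle covers $\pi$ and $\pi\rho$, so every pure vertex has this form [10, Theorem 2]. The cycles of $\rho$ correspond to the alternating circuits, called circuit pairs in [10]. A decomposition into two ordered covers amounts to one binary choice on each of them. Hence every pure vertex comes from exactly $2^{\mathrm{cyc}(\rho)}$ pairs, where $\mathrm{cyc}$ counts cycles. We give $(\rho,\pi)$ the *weight* $2^{-\mathrm{cyc}(\rho)}$.

**Definition 1** (Plain pair). A pair $(\rho,\pi)$ is *plain* if at least three arcs of $D$ leave every set $S$ with $3\le|S|\le n-3$.

**Lemma 1.** *The pairs that are not plain have total weight $o(n!\,(n-1)!)$.*

*Proof.* Since $D$ is Eulerian, we may assume that the offending set has size $s$ with $3\le s\le n/2$. Put $T=\pi^{-1}(S)$ and $j=|S\setminus\rho S|$. The number of arcs leaving $S$ is
$$|S\setminus T|+|\rho S\setminus T|=j+|T\setminus(S\cup\rho S)|+|(S\cap\rho S)\setminus T|\le2 .$$
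Thus $S$ consists of whole cycles of $\rho$ and $j\le2$ intervals. Given the whole cycles, there are at most $1$, $n$, and $sn^2$ choices of $S$ for $j=0,1,2$, and then $O(n^{2-j})$ choices of $T$. Each of these $O(sn^2)$ choices is realized by a fraction $1/\binom ns$ of all $\pi$.

The whole cycles can be chosen in at most $2^{\mathrm{cyc}(\rho)}$ ways. The sizes $s\ge4$ therefore contribute weight at most
$$n!^2\sum_{4\le s\le n/2}O(sn^2)\Big/\binom ns=O(n!^2/n^2).$$
For $s=3$ there is at most one whole cycle, and the contribution is $O(n!/n)\sum_\rho(1+\mathrm{cyc}(\rho))2^{-\mathrm{cyc}(\rho)}$. The last sum is $o(n!)$, because the number of cycles of a random permutation tends to infinity in probability. □

A *digon* is a directed cycle of length two. For plain pairs, the extremality test of [10, Proposition 2] takes the following form.

**Lemma 2.** *Let $(\rho,\pi)$ be plain and let $D$ have no loop. Then $x=x(\rho,\pi)$ lies in $\mathfrak P^n$, its digons are node-disjoint, and its active sets are the digons and their complements. Take one unknown $\theta_C$ for each cycle $C$ of $\rho$, and let $C(u)$ be the cycle containing $u$. Then $x$ is a vertex if and only if the system*
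$$(-1)^a\theta_{C(u)}+(-1)^b\theta_{C(v)}=0\qquad\text{for every digon }\{e_u^a,e_v^b\}\tag{1}$$
*has only the zero solution.*

*Proof.* At least two arcs leave any two-node set, with equality exactly for digons. Two digons sharing a node would give a three-node set left by at most two arcs. This proves the first claims.

The perturbations of $x$ on its support that preserve the degree equations are those adding $(-1)^a\theta_{C(u)}$ to each arc $e^a_u$. Under the degree equations, the equation of a digon or of its complement reads $x_{uv}+x_{vu}=1$. This gives (1). □

## 3 Vertex counting

### 3.1 Frames

Lemma 2 suggests choosing the digons first and the rest of $\pi$ afterwards.

**Definition 2** (Frame). A *frame* $(\rho,\Delta)$ consists of a permutation $\rho$, a set $\Delta$ of $d\ge1$ disjoint pairs of *marked* nodes, and a type $a(u)$ for each marked node. Every cycle of $\rho$ must contain a marked node.

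- A permutation $\pi$ *fits* the frame if $\{e_u^{a(u)},e_v^{a(v)}\}$ is a digon for each $\{u,v\}\in\Delta$. The slots of these arcs are also called marked.
- The frame is *rigid* if the equations (1) of these digons have only the zero solution.
- The frame is *$\beta$-spread* if at least $\beta n$ steps of $\rho$ are needed to go from any marked node to the next one. In this case $2d\le1/\beta$.

Every plain pair that gives a vertex determines a rigid frame, formed by all its digons.

Write $(n)_k=n(n-1)\cdots(n-k+1)$. There are $(n)_{2d}\,2^d/d!$ choices of $\Delta$ with its types. The permutation $\rho$ is then specified by the permutation $\nu$ that it induces on the marked nodes, a composition of $n$ into $2d$ distances, and an order of the unmarked nodes. Each $\nu$ thus arises from
$$\binom{n-1}{2d-1}(n-2d)!=\frac{(n-1)!}{(2d-1)!}\tag{2}$$
permutations $\rho$. At most a fraction $4d^2\beta$ of the compositions have a part smaller than $\beta n$, and at most $(n-2d)!$ permutations fit a frame. Summing over $d$ gives
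$$\begin{aligned}\#\{(\text{frame},\text{ fitting }\pi)\}&\le4e^2\,n!\,(n-1)!,\\ \#\{(\text{frame not $\beta$-spread},\text{ fitting }\pi)\}&=O(\beta)\,n!\,(n-1)!.\end{aligned}\tag{3}$$

For a fixed $\beta$-spread frame, a random fitting $\pi$ is a uniform bijection from the unmarked slots to the unmarked nodes. All estimates below are uniform over such frames.

**Lemma 3.** *Fix $\beta$ and $L$, and let $\pi$ be a random permutation fitting a $\beta$-spread frame. Apart from the digons of $\Delta$, the numbers of directed cycles of $D$ of lengths $\ell=1,\dots,L$ converge to independent Poisson variables with means $2^\ell/\ell$. With probability $1-o(1)$, these cycles are node-disjoint and avoid the marked nodes.*

*Proof.* A family of disjoint cycles on $k$ unmarked nodes is specified by its nodes and arc types. All but a fraction $O(1/n)$ of the specifications prescribe $\pi$ on $k$ distinct unmarked slots, and so occur with probability $1/(n-2d)_k$. The others cannot occur.

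If two distinct cycles meet, some node is entered by two different arcs, whose tails are consecutive under $\rho$. An overlapping family on $k$ unmarked nodes therefore has only $O(n^{k-1})$ specifications, each prescribing $k$ values of $\pi$. Hence the joint factorial moments converge to those of the stated Poisson variables.

Finally, a cycle through a marked node, other than a digon of $\Delta$, contains a path on $k\ge1$ unmarked nodes whose first slot and last node have $O(1)$ possible values. Such paths with $k\le L$ have expected number $O(1/n)$. □

### 3.2 The number of vertices

Define $w_d$ by the identity of formal power series
$$\sum_{d\ge0}w_dz^d=\Big(\sum_{d\ge0}\frac{(4d-1)!!}{2^d\,d!}z^d\Big)\Big(\sum_{d\ge0}\frac{(2d)!}{d!}z^d\Big)^{-1/2}=1+\frac z2+\frac{57z^2}{8}+\frac{2435z^3}{16}+\cdots,\tag{4}$$
and put
$$\kappa:=e^{-4}\sum_{d\ge1}\frac{w_d}{(2d-1)!}\approx0.0815 .$$
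To pass to isomorphism classes we use the following lemma, proved in Appendix A.

**Lemma 4.** *Only $O((n-2)!)$ isomorphism classes of digraphs $D(\rho,\pi)$ have a non-trivial automorphism.*

**Theorem 1** (Number of half-integer vertices). *The polytope $\mathfrak P^n$ has $(\kappa+o(1))\,n!\,(n-1)!$ pure half-integer vertices, which form $(\kappa+o(1))\,(n-1)!$ isomorphism classes. The same formulas with $e\kappa$ in place of $\kappa$ count all half-integer vertices.*

*Proof.* Let $P_n$ be the number of pure vertices. By Lemmas 1 and 2, up to $o(n!\,(n-1)!)$, it is the total weight of the pairs that fit a rigid frame and have no loop and no further digon. For a $\beta$-spread frame, this last condition has probability $e^{-4}+o(1)$ by Lemma 3. Use (2) and (3), and let $n\to\infty$ and then $\beta\to0$. We obtain
$$\frac{P_n}{n!\,(n-1)!}\to e^{-4}\sum_{d\ge1}\frac{\tilde w_d}{(2d-1)!},\qquad\tilde w_d:=\frac{2^d}{d!}\sum_{\nu\in S_{2d}}2^{-\mathrm{cyc}(\nu)}p(\nu),$$
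where $p(\nu)$ is the probability that uniformly random types make the frame rigid.

Consider the multigraph whose nodes are the cycles of $\nu$ and whose edges are the $d$ pairs. Each edge imposes $\theta_C=\pm\theta_{C'}$, with an independent uniform sign. On a component with $k$ nodes and $j$ edges, a spanning tree determines the solution up to scaling, and each remaining edge agrees with probability $1/2$. So $2^{d-\mathrm{cyc}(\nu)}p(\nu)$ is the product over the components of
$$2^{j-k}(1-2^{k-1-j})=2^{j-k}-\tfrac12 .$$
Apply the exponential formula on the $d$ labeled pairs. The component weight $2^{j-k}$ gives the first series in (4), because $\sum_\nu2^{-\mathrm{cyc}(\nu)}=(4d-1)!!/4^d$. The component weight $1$ gives the second series. Thus $\tilde w_d=w_d$. Lemma 4 then gives the number of classes.

It remains to allow arcs of value 1. Contracting $uv$ identifies the face $\{x_{uv}=1\}$ of $\mathfrak P^n$ with $\mathfrak P^{n-1}$, since the constraints of cuts separating $u$ from $v$ hold automatically on this face (cf. [7]). A non-integral half-integer vertex is therefore a partition of $V$ into $k$ directed paths, together with a pure vertex on these paths. For given $k$, their number is
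$$\frac{n!}{k!}\binom{n-1}{k-1}P_k=\frac{n!\,(n-1)!}{(n-k)!}\cdot\frac{P_k}{k!\,(k-1)!}.\tag{5}$$
Similarly, a pure class on $k$ nodes gives at most $\binom{n-1}{k-1}$ classes on $n$ nodes, with equality if it has no non-trivial automorphism. In both counts, summing over $k$ produces the factor $e$ by dominated convergence. The tours are negligible. □

**Remark 1.** The proof shows that a random pure vertex has exactly $d$ complementary pairs of active sets with limiting probability $e^{-4}w_d/(\kappa\,(2d-1)!)$. For $d=1,\dots,5$, this is about $0.11$, $0.27$, $0.29$, $0.19$, $0.09$. Table 1 compares Theorem 1 with the enumeration in [10].

| $n$ | 8 | 9 | 10 | 11 | 12 | limit |
|---|---|---|---|---|---|---|
| Pure classes [10] | 365 | 2 931 | 26 906 | 274 134 | 3 059 487 | |
| Divided by $(n-1)!$ | 0.0724 | 0.0727 | 0.0741 | 0.0755 | 0.0766 | 0.0815 |

Table 1: Non-isomorphic pure half-integer vertices.

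## 4 Circuit switching

A typical vertex has boundedly many alternating circuits, so its support contains only boundedly many cycle covers. There are far more spanning subgraphs if a few nodes may be visited twice. Along a circuit, we may switch from type 0 to type 1 by using both arcs out of a node, and switch back by using both arcs into the same node. We show that a bounded number of such switches produces many spanning closed walks.

**Proposition 1** (Circuit switching). *For all $\beta,\varepsilon>0$ there is a $K$ such that the following holds for large $n$. Let $\pi$ be a random permutation fitting a $\beta$-spread frame. With probability at least $1-\varepsilon$, for every $H\subseteq V$ with $|H|\le n/K$, the digraph $D$ has a closed walk that*

*i. visits at most $K$ nodes twice, none of them marked or in $H$, and every other node once;*

*ii. uses exactly one arc of each digon of $\Delta$.*

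Short cycles of $D$ cause the number of these walks to fluctuate, so we compare it with a smoother quantity that is governed by the short cycles. This follows the idea of small subgraph conditioning, due to Robinson and Wormald [9].

The constants are chosen in this order: $L$ large, then $\gamma\le1/16$ small, then $t$ large, and finally $K$. Each may depend on $\beta$, $\varepsilon$, and the earlier ones. The proofs of Lemmas 5 and 6 are in Appendix A.

### 4.1 Cells and switchings

Cut the cycles of $\rho$ into intervals, called *cells*, with between $n/t$ and $3n/t$ elements each. Do so in such a way that each marked node is the second last element of its cell, and call those cells marked. There are at most $t$ cells, and at least $t/4$ of them are unmarked.

Put $r=\lfloor\gamma n/t\rfloor$. The *window* of a cell consists of its first $3r$ elements. The *reserved slots* are the marked slots and the elements in positions $1,4,\dots,3r-2$ of each window. Their images under $\pi$ are the *reserved nodes*. The other nodes are *free*, and their number is $N\ge(1-\gamma)n-2d$. A free node $u$ is *clear* if neither of the slots $u$, $\rho u$ is reserved.

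Order each pair of $\Delta$ as $(u,v)$. Let $D'$ be obtained from $D$ by keeping only $e_u^{a(u)}$ among the arcs out of $u$, and only $e_v^{1-a(v)}$ among the arcs out of $v$.

**Lemma 5.** *With probability at least $1-\varepsilon/2$, all of the following hold.*

*(a) Each cell has at least $n/(2t)$ clear nodes outside its window.*

*(b) For all distinct cells $I,J$, the window of $J$ contains a set $Q_{IJ}$ of $q:=\lfloor r^2/n\rfloor$ reserved slots $h$ such that $\pi(h)$ is in the window of $I$ and the node $\rho h$ is clear.*

*(c) No directed cycle of $D'$ has both a reserved node and at most $L$ free nodes.*

*(d) The directed cycles $C$ of $D'$ of length at most $L$ are node-disjoint, all their nodes lie in distinct unmarked cells and outside the windows, and $\prod_C(1-2^{-|C|})\ge L^{-5/4}$.*

Now expose $\pi$ on the reserved slots. Call the exposure *good* if (a) and (b) hold and the reserved nodes span no directed cycle of $D'$. These conditions depend only on the exposed values, and the last one follows from (c). Fix a good exposure and the sets $Q_{IJ}$. The rest of $\pi$ is a uniform bijection from the unreserved slots to the free nodes.

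**Definition 3** (Switching). A *switching* $\omega$ consists of the following choices.

1. A bit for each cell. In a marked cell, this is the type of the arc that its marked node keeps in $D'$. A cell is a *rise* if its bit is 1 and the preceding cell has bit 0, and a *fall* in the reverse case. We require at least three rises.
2. For each rise $I$, a slot $h\in Q_{IJ}$, where $J$ is the next fall along $\rho$. The node $\pi(h)$ is *doubled*.
3. For each doubled node, one of the two pairings of its entering arcs with its leaving arcs.

A random switching makes these choices uniformly, in this order. Independent uniform bits on the unmarked cells give fewer than three rises with probability $e^{-\Omega(t)}$. So that requirement changes probabilities by at most $e^{-\Omega(t)}$.

Each node *selects* its leaving arc whose type is the bit of its cell, with two exceptions for each choice $(I,J,h)$. In $I$, the nodes before $\pi(h)$ select type 0, and $\pi(h)$ selects both types. In $J$, the nodes before $h$ select type 1.

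Both arcs of each chosen slot $h$ are then selected, and exactly one arc of every other slot is selected. The selected arcs thus form a subgraph of $D'$ with in- and out-degree two at the doubled nodes and one elsewhere. Doubled nodes are reserved and unmarked.

The pairings split the selected arcs into closed trails. Since the exposure is good, each trail contains a free node, and no node is repeated between consecutive free nodes. For a free node $u$, follow its trail until an arc with an unreserved slot is used, and call that slot $M_\omega(u)$. Then $M_\omega$ is a bijection from the free nodes to the unreserved slots, and it depends only on $\omega$ and the exposure. Hence, for each $\omega$,
$$\sigma_\omega:=\pi\circ M_\omega$$
is a uniformly random permutation of the free nodes. Its cycles correspond to the closed trails. It suffices to find an $\omega$ that doubles no node of $H$ and for which $\sigma_\omega$ is a single cycle.

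### 4.2 Moment estimates

For a permutation $\sigma$ of $N$ points with cycle lengths $\lambda_i$, define the polynomial
$$F_z(\sigma):=\frac1{1-z}\prod_i(1-z^{\lambda_i}).$$
Then $F_1(\sigma)$ equals $N$ if $\sigma$ is a single cycle, and $0$ otherwise. The next lemma rests on a one-parameter version of Boccara's formula [2], obtained by the hook character method of Stanley [11, 12].

**Lemma 6.** *Let $\sigma\in S_N$ be uniform, let $\tau\in S_N$ move $m$ points, and put $\varphi=1-m/N$. If $\zeta=zz'\in[\frac12,1]$, then $\mathbb E[F_z(\sigma)F_{z'}(\sigma\tau)]$ equals a quantity $\Phi_\zeta(\tau)$ depending only on $\zeta$ and $\tau$, and*
$$|\Phi_\zeta(\tau)|\le\frac{10N}{m+1}.\tag{6}$$
*For fixed $\zeta$ and $N\to\infty$, uniformly over $\varphi\le19/20$,*
$$\Phi_\zeta(\tau)=\frac1{1-\zeta\varphi}+\mathbf 1_{\zeta=1}\,\frac{\operatorname{sgn}\tau}{1-\varphi}+o(1).\tag{7}$$

Put $\eta=L^{-3/4}$ and $z=1-\eta$. Writing $\langle\cdot\rangle$ for the average over a random switching, define
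$$X:=\langle F_1(\sigma_\omega)\rangle,\qquad Y:=\langle F_z(\sigma_\omega)\rangle,\qquad X_v:=\langle F_1(\sigma_\omega)\,\mathbf 1_{\omega\text{ doubles }v}\rangle .$$

**Lemma 7.** *Given any good exposure, for large $n$ we have $\mathbb E(X-Y)^2\le C_0\eta^2$ and $\mathbb E\sum_vX_v^2\le C_1/n$. Here $C_0$ is absolute and $C_1$ depends only on $t$ and $\gamma$.*

*Proof.* Take independent switchings $\omega,\omega'$ and put $\tau=M_\omega^{-1}M_{\omega'}$, so that $\sigma_{\omega'}=\sigma_\omega\tau$. Let $k$ be the number of nodes doubled by both. By Lemma 6,
$$\mathbb E(X-Y)^2=\langle\Phi_1(\tau)-2\Phi_z(\tau)+\Phi_{z^2}(\tau)\rangle,\qquad\mathbb E\sum_vX_v^2=\langle k\,\Phi_1(\tau)\rangle .$$
At a clear node, $M_\omega$ is the slot of the selected arc. So $\tau$ moves every clear node at which the two switchings select different arcs. We distinguish three cases.

*The bits differ in at least $t/10$ cells.* By (a), $m\ge n/20$, so (7) applies. Changing the pairing at the first doubled node of $\omega'$ exchanges the ends of two different trail segments, and hence multiplies $\tau$ by a transposition. This involution preserves probabilities and bits, reverses $\operatorname{sgn}\tau$, and changes $\varphi$ by at most $2/N$. The sign term in (7) therefore averages to $o(1)$. What remains is
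$$\frac1{1-\varphi}-\frac2{1-z\varphi}+\frac1{1-z^2\varphi}=\sum_{j\ge0}\varphi^j(1-z^j)^2\le\eta^2\sum_{j\ge0}j^2\Big(\frac{19}{20}\Big)^j .$$

*The bits differ, but in fewer than $t/10$ cells.* Here $m\ge n/(2t)$, so $|\Phi_\zeta(\tau)|\le20t$ by (6).

*The bits agree.* Suppose that the switchings choose the $i$-th and $i'$-th slots of some $Q_{IJ}$, in the order of the cell. By (b), they select different arcs at $|i-i'|$ or more clear nodes. Over two rises, the larger of these differences equals $j$ with probability at most $8(j+1)/q^2$, for $0\le j<q$. By (6), averaging over the slots of any two rises bounds $|\Phi_\zeta(\tau)|$ by $80N/q=O(t^2/\gamma^2)$.

There are at least $t/4$ unmarked cells, so the last two cases have total probability $e^{-\Omega(t)}$. Taking $t$ large proves the first bound.

For the second bound, condition on the bits. Each doubled node is uniform on a set of $q$ nodes. If the bits differ, the mean of $k$ is at most $t^2/q$, and $\Phi_1(\tau)\le20t$. If they agree, a common doubled node must come from the same rise. This has probability $1/q$ for each rise, and averaging over two other rises bounds $\Phi_1(\tau)$ by $80N/q$. Since $q=\Theta(n)$, the claim follows. □

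*Proof of Proposition 1.* For every permutation $\sigma$,
$$\eta F_z(\sigma)\ge\mathbf 1_{\{\text{all }\lambda_i>L\}}-\sum_{\lambda_i>L}z^{\lambda_i}.$$
Suppose that (a)–(d) hold. By (c), a cycle of $\sigma_\omega$ of length at most $L$ is a directed cycle of $D'$ of the same length, all of whose arcs are selected. By (d), a random switching selects no such cycle with probability at least $L^{-5/4}-e^{-\Omega(t)}$. Hence
$$\eta Y\ge L^{-5/4}-e^{-\Omega(t)}-Z,$$
where $Z$ is the average over $\omega$ of $\sum_{\lambda_i>L}z^{\lambda_i}$ for $\sigma_\omega$.

Given a good exposure, $\mathbb EZ\le\sum_{\ell>L}z^\ell/\ell\le\exp(-L^{1/4})$. Also, Lemma 7 gives
$$\Pr\big(|X-Y|>\tfrac14L^{-1/2}\big)\le16C_0L^{-1/2}.$$
By Markov's inequality and Lemma 5, with probability at least $1-\varepsilon$ we have (a)–(d) together with
$$Z\le\tfrac14L^{-5/4},\qquad|X-Y|\le\tfrac14L^{-1/2},\qquad\sum_vX_v^2\le\frac{4C_1}{\varepsilon n}.$$
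Then $Y\ge\frac12L^{-1/2}$ and $X\ge\frac14L^{-1/2}$. Choose $K\ge t$ sufficiently large. For every $H$ with $|H|\le n/K$, the Cauchy–Schwarz inequality gives
$$\sum_{v\in H}X_v\le\sqrt{\frac{4C_1}{\varepsilon K}}<X .$$
So some switching doubles no node of $H$ and has a single closed trail. This trail satisfies (i), and it satisfies (ii) by the definition of $D'$. □

## 5 Integrality gap results

Two lemmas connect closed walks with the gap. The first rewrites the costs through an optimal dual solution, as in the reduction of Svensson, Tarnawski, and Végh [13].

**Lemma 8.** *Let $x=x(\rho,\pi)$ be a vertex given by a plain pair, and let $\Delta$ consist of all its digons. If $D$ has a walk as in Proposition 1 for every $H$ with $|H|\le n/K$, then $\mathrm{Gap}(x)\le1+K^2/n$.*

*Proof.* Let $x$ be optimal for a metric $c$. By duality, there are numbers $y_u^{\rm out}$, $y_v^{\rm in}$, and numbers $\mu_S\ge0$ for the active sets, such that
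$$c_{uv}\ge y_u^{\rm out}+y_v^{\rm in}+\sum_{S:\,uv\in\delta^+(S)}\mu_S ,$$
with equality on the arcs of $D$. Put $y_v=y_v^{\rm out}+y_v^{\rm in}$, so that $c\cdot x=\sum_vy_v+\sum_S\mu_S$.

We claim that $y_v\ge0$. Choose arcs $uv$ and $vw$ of $D$ as follows. If $v$ is in a digon, let $u$ be its partner and let $w$ be its other out-neighbor. Otherwise, take any in-neighbor $u$, and an out-neighbor $w$ that does not form a digon with $u$. By Lemma 2 this is possible, $u\ne w$, and no active cut separates $v$ from both $u$ and $w$. The terms $\mu_S$ therefore cancel, and
$$0\le c_{uv}+c_{vw}-c_{uw}\le y_v .$$

Let $H=\{v: y_v>K\,(c\cdot x)/n\}$. Then $|H|\le n/K$, so we may take the corresponding walk. It leaves each active set exactly once. Its cost is therefore $c\cdot x$ plus the sum of $y_v$ over the repeated nodes, which is at most $(1+K^2/n)\,c\cdot x$. Shortcutting gives a tour of no greater cost. □

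**Lemma 9.** *Let $\mathcal F$ be a family of singletons and active sets of a vertex $x$. If no spanning closed walk in the support of $x$ leaves each member of $\mathcal F$ exactly once, then $\mathrm{Gap}(x)\ge1+1/|\mathcal F|$.*

*Proof.* Let $\ell_{uv}$ be the number of members of $\mathcal F$ that contain $u$ but not $v$. Let $c$ be the shortest path metric of the support under the lengths $\ell$. Since $\ell$ is metric, $c\ge\ell$, with equality on the support. Hence $\mathrm{ASEP}(c)\ge|\mathcal F|=c\cdot x$, and $x$ is optimal. Every tour expands to a spanning closed walk in the support with the same cost, and this cost is at least $|\mathcal F|+1$. □

**Theorem 2** (Gap of a typical vertex).

*i. Every non-integral half-integer vertex of $\mathfrak P^n$ has gap at least $1+1/(2n)$.*

*ii. For every $\varepsilon>0$ there is a $K$ such that, for large $n$, at least a fraction $1-\varepsilon$ of the pure half-integer vertices have gap at most $1+K/n$. The same holds for all half-integer vertices, and for the isomorphism classes of either family.*

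*iii. For every fixed $K\ge1$ and large $n$, at least a fraction $1/(30K)$ of the pure half-integer vertices have gap greater than $1+K/n$.*

*Proof.* (i) The support has at most $2n$ arcs, and the degree equations have rank at least $n$ on it. So these equations and at most $n$ active sets determine $x$ on its support. Let $\mathcal F$ consist of those sets and all singletons. A spanning closed walk leaving each of them once would be an integral solution of the same equations, which is impossible. Lemma 9 applies.

(ii) Apply Proposition 1 with parameters $\beta$ and $\varepsilon'$, obtaining a constant $K'$. By Lemma 8, a pair giving a vertex of gap greater than $1+K'^2/n$ is not plain, or has a frame that is not $\beta$-spread, or is exceptional in Proposition 1. By Lemma 1 and (3), these pairs have total weight at most
$$\big(o(1)+O(\beta)+4e^2\varepsilon'\big)\,n!\,(n-1)! .$$
By Theorem 1, this is less than $\varepsilon P_n$ when $\beta$ and $\varepsilon'$ are small. Lemma 4 transfers the statement to isomorphism classes.

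Now let $x_{uv}=1$, and let $x'$ be obtained by contracting $uv$ to a node $w$. Given a metric $c$ for which $x$ is optimal, put $c'_{aw}=c_{au}$ and $c'_{wa}=c_{uv}+c_{va}$, leaving the other costs unchanged. Then $c'$ is metric, and corresponding points of $\mathfrak P^{n-1}$ and of the face $\{x_{uv}=1\}$ have equal cost. So $x'$ is optimal for $c'$ and $\mathrm{ATSP}(c)\le\mathrm{ATSP}(c')$. Thus $\mathrm{Gap}(x)\le\mathrm{Gap}(x')$.

By (5), the number of arcs of value 1 in a random half-integer vertex is asymptotically Poisson with mean 1. Given this number, the contracted pure vertex is uniform. The same holds for random classes up to an error $o(1)$, by the class count following (5). The general case therefore follows from the pure case.

(iii) Put $\beta=1/(6K)$. Consider the frames in which $\rho$ is a single cycle, $\Delta=\{\{u,v\}\}$, $a(u)=a(v)$, and $v=\rho^\ell u$ with $\beta n\le\ell\le2\beta n$. They are rigid and $\beta$-spread, and there are $(2\beta+o(1))\,n\cdot n!$ of them. By Lemmas 1–3, they give $(\beta e^{-4}+o(1))\,n!\,(n-1)!$ vertices whose only digon is $\{u,v\}$. Since $e^4\kappa<5$, this is more than a fraction $1/(30K)$ of the pure vertices.

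Let $\mathcal F$ consist of $\{u,v\}$, the singletons $\{\rho^iu\}$ for $0\le i\le\ell$, and the singletons $\{\pi(\rho^iu)\}$ for $1\le i\le\ell$. A closed walk that visits each of these nodes once uses arcs of the same type at $u,\rho u,\dots,v$. It thus uses both arcs of the digon or neither, and cannot leave $\{u,v\}$ exactly once. Since $|\mathcal F|\le2\ell+2<n/K$, Lemma 9 completes the proof. □

## 6 Conclusions and future work

An exhaustive computation in the style of [10] must examine about $0.0815\,(n-1)!$ pure vertices. A typical one has only a few active subtour constraints, and its gap is $1+\Theta(1/n)$. In particular, for any fixed $g>1$, the fraction with gap at least $g$ tends to zero, so uniform sampling is unlikely to find the vertices with large gap.

Our proof gives no useful rate for this fraction, and no matching upper bound for the tail in Theorem 2(iii). Both remain open, as does the existence of a limit law for $n(\mathrm{Gap}(x)-1)$.

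## Appendix A Omitted Proofs

*Proof of Lemma 4.* Fix one $\rho$ of each cycle type. Let $B$ be the bipartite graph joining each node $u$ to the slots $u$ and $\rho u$. It is a union of even cycles. Let $\Gamma(B)$ be its group of side-preserving automorphisms $g=(g_1,g_2)$.

The isomorphism classes of digraphs with this cycle type are the orbits of the action $\pi\mapsto g_1\pi g_2^{-1}$, and the stabilizers are their automorphism groups. Each class with a non-trivial automorphism thus contributes at least $1/2$ to
$$\sum_B\frac1{|\Gamma(B)|}\sum_{g\ne1}|\mathrm{Fix}(g)|.\tag{8}$$
If $\mathrm{Fix}(g)\ne\emptyset$, then $g_1$ and $g_2$ are conjugate and each moves $s\ge2$ points. In that case $|\mathrm{Fix}(g)|$ is the order of the centralizer of $g_1$, which is at most $(n-s)!\,s^{s/2}$.

Let $B'$ be the union of the components on which $g$ is not the identity, and let $B''$ be the rest. At least half the points of each component of $B'$ are moved. So $B'$ has at most $2s$ points on each side, and at most $4^s$ possible isomorphism types.

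Given the types of $B'$ and $B''$, there are $|\Gamma(B)|/(|\Gamma(B')|\,|\Gamma(B'')|)$ ways to place $B'$ in $B$, and at most $|\Gamma(B')|$ choices of $g$ for each. Moreover, $\sum_{B''}1/|\Gamma(B'')|\le1$ over the types of any fixed size. Indeed, $\Gamma(B'')$ contains the centralizer of the corresponding permutation, and the reciprocals of centralizer orders sum to 1 over all cycle types. Using $(n)_s\ge(n/e)^s$, we bound (8) by
$$\sum_{s=2}^n4^s(n-s)!\,s^{s/2}\le n!\sum_{s=2}^n\Big(\frac{4e\sqrt s}n\Big)^s=O(n!/n^2).\qquad\square$$

*Proof of Lemma 5.* The count in (a) has mean at least $(1-3\gamma)(1-\gamma)n/t-O(1)$. The number of suitable slots in (b) has mean at least $(3-3\gamma-o(1))\,r^2/n$. Each is a sum of $O(n)$ indicators with pairwise covariances $O(1/n)$, arising from sampling without replacement. By Chebyshev's inequality, (a) and (b) hold with probability $1-o(1)$.

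For (c), first consider cycles without marked nodes, having $j\ge1$ reserved nodes and $f\le L$ free nodes. Such a cycle is specified by its sequence of slots and types, and it prescribes $j+f$ values of $\pi$. Let $R\le\gamma n$ be the number of unmarked reserved slots, so that $R+N=n-2d$. The expected number of these cycles is at most
$$\binom{j+f}j\,2^{j+f}\,\frac{(R)_j\,(N)_f}{(R+N)_{j+f}}\le4^{j+f}(2\gamma)^j .$$
The sum over $j$ and $f$ is $O(4^L\gamma)$.

A cycle through a marked node contains a non-empty path on unmarked nodes whose first slot and last node each have $O(d)$ possible values. Such a path has one slot fewer to choose, for the same number of prescribed values. With $j\ge0$ reserved and $f\le L$ free nodes, its expected count is $O(d^2\,4^{j+f}(2\gamma)^{j-1}/n)$. These bounds sum to $O(1/n)$.

For (d), disjointness follows from Lemma 3. By the count in its proof, the expected number of nodes of short cycles that lie in windows or marked cells is $O_L(\gamma+d/t)+o(1)$. The expected number of pairs of nodes of short cycles in a common cell is $O_L(1/t)+o(1)$.

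Finally, use $-\log(1-y)\le y+y^2$ for $0\le y\le1/2$. In the Poisson limit, $-\sum_C\log(1-2^{-|C|})$ has mean at most $\log L+2$ and variance at most 4. It exceeds $\frac54\log L$ with probability $O(1/\log^2L)$. Choosing $L$, $\gamma$, and $t$ in this order proves the lemma. □

*Proof of Lemma 6.* Let $\chi_j$ be the character of the $j$-th exterior power of the standard representation of $S_N$. For $0\le j<N$, these are distinct real irreducible characters, of degrees $\binom{N-1}j$. Since $F_z(\sigma)$ is $\det(1-z\sigma)$ in the standard representation, we have $F_z=\sum_j(-z)^j\chi_j$. Character orthogonality gives
$$\mathbb E[F_z(\sigma)F_{z'}(\sigma\tau)]=\sum_j\zeta^j\chi_j(\tau)\binom{N-1}j^{-1}=:\Phi_\zeta(\tau).$$
Substitute $\binom{N-1}j^{-1}=N\int_0^1s^j(1-s)^{N-1-j}\,ds$. With $\lambda_i$ now denoting the cycle lengths of $\tau$,
$$\Phi_\zeta(\tau)=N\int_0^1\frac{\prod_i\big((1-s)^{\lambda_i}-(-\zeta s)^{\lambda_i}\big)}{1-s+\zeta s}\,ds .$$
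The denominator is at least $1/2$, and each fixed point contributes a factor in $[0,1]$. A cycle of length $\lambda\ge2$ contributes, in absolute value, at most
$$\big((1-s)^2+s^2\big)^{\lambda/2}\le e^{-\lambda s(1-s)} .$$
The integrand is thus bounded by $2e^{-ms(1-s)}$. This gives $|\Phi_\zeta(\tau)|\le2N\min(1,4/m)$, and hence (6).

For (7), put $s=y/N$ on $[0,\frac12]$. For bounded $y$, the integrand is $e^{-(1-\zeta\varphi)y}+o(1)$, uniformly in $\tau$. It is dominated by $2e^{-y/40}$. This half of the integral therefore contributes $1/(1-\zeta\varphi)+o(1)$.

If $\zeta<1$, the integrand on $[\frac12,1]$ is at most $((1+\zeta)/2)^{N-1}$ in absolute value, and contributes $o(1)$. If $\zeta=1$, the substitution $s\mapsto1-s$ multiplies the integrand by $\operatorname{sgn}\tau$. This proves (7). □
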